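# Local extrema in density estimation: Wasserstein rates for the degree-zero persistence diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree-zero persistence diagram of a function lists its local maxima with their prominences. We estimate it in the Wasserstein distance $W_p$, $1\le p<\infty$, from $n$ observations of a bounded density on the $d$-torus lying in a ball of $B^\beta_{r,\infty}$, where $\beta>d/p$ and $r\ge p$. Put $\gamma=(\beta-d/p)/(2\beta+d)$. For $\beta>d$ the minimax risk is of order $n^{-\gamma}$, and a kernel estimator attains it. The order changes at Sard's threshold $\beta=d$. If $p<5/2$ and $r$ is finite and large enough, it is $(n\log\log n)^{-\gamma}$ for $\beta=d\ge2$ and $(n\log n)^{-\gamma}$ for $\beta<d$. In dimension one we also treat the derivatives of the density.

### Extrema locaux d'une densité : vitesses de Wasserstein pour le diagramme de persistance de degré zéro

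**Résumé.** Nous estimons en distance $W_p$ le diagramme de persistance de degré zéro d'une densité bornée sur le tore, de classe $B^\beta_{r,\infty}$, avec $\beta>d/p$ et $r\ge p$. La vitesse minimax est $n^{-\gamma}$ si $\beta>d$. Pour $p<5/2$ et $r$ fini assez grand, elle vaut $(n\log\log n)^{-\gamma}$ si $\beta=d\ge2$ et $(n\log n)^{-\gamma}$ si $\beta<d$.

## Version française abrégée

Le théorème 1 énonce les vitesses et leurs hypothèses. Le théorème 2 majore la distance entre les diagrammes de deux fonctions régulières à l'aide de leur déviation $L^p$, ce qui règle le cas de l'estimateur à noyau. Jusqu'au seuil de Sard, de nombreux petits extrema doivent partager un même niveau. Le théorème 3 en tire parti par une déconvolution à plusieurs échelles. Le théorème 4 donne les minorations.

## 1. Introduction and notation

**1.** Let $X_1,\dots,X_n$ be i.i.d. with density $s$. Berzin-Joseph [3] proved that, for a super-optimal window, the crossing numbers of the rescaled perturbed empirical process, integrated against a test function $f$, converge to $\int f(s')|s''|$. By Banach's formula [1], this is the integral of $f$ against the crossing numbers of $s'$. She proposed to count the local extrema of $s$ by concentrating $f$ near $0$.

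That process involves the unknown distribution function. Moreover, the exact number of extrema cannot be estimated uniformly over a smoothness class (see Donoho [14]). The question behind the proposal remains: how accurately do the data determine the whole family of local extrema, and with it the crossing numbers?

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ to avoid boundary effects. Let the level $x$ decrease. A connected component of $\{f\ge x\}$ is born at some level $b$. It dies at the level $t<b$ where it joins an older component, ties being broken arbitrarily. The last component has $t=-\infty$. The multiset $D(f)$ of the points $(b,t)$ is the *degree-zero persistence diagram*.

A matching of two diagrams pairs some points of the first with points of the second, and sends all other points to the diagonal. Then $W_p$ is the infimum, over matchings, of the $\ell^p$ norm of the displacements, each measured in the maximum norm. We write $W_p(f,f')$ for $W_p(D(f),D(f'))$.

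Let $N_f(x)$ be the number of components of $\{f\ge x\}$. For the piecewise polynomial functions used below, it is the number of points with $t<x\le b$. Hölder's inequality therefore gives
$$\int|N_f-N_{f'}|\,dx\le 2\big(\#D(f)+\#D(f')\big)^{1-1/p}\,W_p(f,f').\tag{1}$$

**2.** For the bottleneck distance $W_\infty$, which does not control counts, the rate in regression and white noise models is the sup-norm rate (Bubenik, Carlsson, Kim and Luo [7], Henneuse [18]). Bobrowski, Mukherjee and Taylor [4] recover homology by kernel methods at levels far from the critical values. Divol and Lacombe [13] obtain Wasserstein rates for a different problem, in which diagrams themselves are sampled.

For finite $p$, the stability argument of [11] and the counting estimates of [8] lead from a sup-norm estimator to the upper bound $(n/\log n)^{-\gamma}$ on Hölder classes. We know of no earlier sharp rate for finite $p$ in our setting.

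Logarithmic gains are known for non-smooth integral functionals [19, 16] and for discrete distributions up to relabelling [21, 17]. We borrow Fourier smoothing, moment matching and minimum distance fitting from these works. The additional difficulties here are that a diagram is not a local functional of the density, and that $W_p$ is not a norm of the difference of two diagrams.

## 2. Hypotheses and notation

Put $m=\lfloor\beta\rfloor+3$, and let $\delta_z^m$ be the $m$-th difference with step $z$. The norm of $B^\beta_{r,\infty}$ is
$$\|f\|_{\beta,r}=\|f\|_r+\sup_{z\ne0}|z|^{-\beta}\|\delta_z^mf\|_r .$$

**(H1)** We have $1\le p<\infty$, $p\le r\le\infty$, $\beta>d/p$ and $L>1$. The integer $q\ge0$ is arbitrary if $d=1$, and $q=0$ if $d\ge2$. The class $\mathcal S$ consists of the densities $s\le L$ on $\mathbb T^d$ such that $g=s^{(q)}$ satisfies $\|g\|_{\beta,r}\le L$. Such a $g$ is continuous.

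**(H2)** The kernel $\varphi\in C_c^\infty(\mathbb R^d)$ has integral $1$, and its moments of orders $1,\dots,m-1$ vanish.

We set
$$\tau=2\beta+2q+d,\qquad \gamma=\frac{\beta-d/p}{\tau},\qquad \mathcal R_n=\inf_{\hat D}\sup_{s\in\mathcal S}\mathbb E\,W_p(\hat D,D(g)),$$
where the estimators $\hat D$ may be randomized, and
$$K=K_n=\begin{cases}\log n&\text{if }\beta<d,\\ \log\log n&\text{if }\beta=d\ge2,\\ 1&\text{if }\beta>d\text{ or }\beta=d=1.\end{cases}$$
The positive constants $c,C$ do not depend on $n$ or $s$, and $n$ is large. A *cell of generation $j\ge2$* is a closed dyadic cube of side $2^{-j}$. We use three standard facts.

**(F1)** *Stability* [10, 9]. If $\|f-f'\|_\infty\le\varepsilon$, some matching moves each point by at most $\varepsilon$. This holds on the torus or on a box, for continuous functions and for finitely valued functions with closed semialgebraic superlevel sets. By Fatou's lemma, $W_p$ is then lower semicontinuous under uniform convergence.

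**(F2)** *Finiteness* [5]. If a continuous $f$ is a polynomial of bounded degree on each of $N$ boxes covering its domain, then $\#D(f)\le CN$. Indeed, the local maxima of a polynomial on a box form a semialgebraic set with boundedly many components.

**(F3)** *Splines* (see [12]). Let $V_j$ be the space of periodic tensor-product splines of order $m$ on the cells of generation $j$. These are nested spaces of $C^1$ functions. The B-splines $B_{j,i}$ form a non-negative partition of unity, and $\|\sum c_iB_{j,i}\|_u\asymp 2^{-jd/u}\|c\|_{\ell^u}$ for $1\le u\le\infty$.

Choose the moments of $\varphi_0\in C_c^\infty$ so that
$$P_jf=\sum_i\big\langle f,2^{jd}\varphi_0(2^j\cdot-i)\big\rangle B_{j,i}$$
reproduces polynomials of degree less than $m$. Then $\|P_jf\|_u\le C\|f\|_u$ and $\|f-P_jf\|_u\le C2^{-j\beta}\|f\|_{\beta,u}$. For $v\in V_j$ and a cell $Q$ of generation $j$,
$$\|v\|_{L^\infty(Q)}+2^{-j}\|\nabla v\|_{L^\infty(Q)}\le C2^{jd/u}\|v\|_{L^u(Q)}.\tag{2}$$

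## 3. Minimax risk for the diagram

**THEOREM 1.** – *Assume (H1).*

*(a) If $\beta>d$, or if $\beta=d=1$, then $\mathcal R_n\asymp n^{-\gamma}$. This order is attained by the kernel estimator with a kernel satisfying (H2) and window $n^{-1/\tau}$.*

*(b) Suppose that $\beta<d$ or $\beta=d\ge2$, and that*
$$p<p^*=\frac d\beta\Big(1+\frac{\tau}{\beta+d}\Big).$$
*There is a finite $r_0=r_0(d,q,\beta,p)$ such that, for $r_0\le r<\infty$,*
$$\mathcal R_n\asymp(n\log n)^{-\gamma}\ \text{ if }\beta<d,\qquad \mathcal R_n\asymp(n\log\log n)^{-\gamma}\ \text{ if }\beta=d\ge2 .$$

*Remark 1.* – For $\beta\le d$ we have $p^*\ge 2d/\beta+d/(\beta+d)\ge5/2$. For example, take a bivariate density with $\beta=2$ and $r$ finite and large. The $W_2$ rate is then $(n\log\log n)^{-1/6}$.

*Remark 2.* – At resolution $h$ there may be $h^{-d}$ local maxima of prominence $h^\beta$. The diagram records their levels but not their positions. Above Sard's threshold they can all have different levels, so each has to be detected. In case (b), many must share a level, and they can be counted without being detected individually. The factor $K_n$ is, in order of magnitude, the logarithm of the number that must share a level.

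*Remark 3.* – In case (b), the exact order is not determined here for $p\ge p^*$, $r<r_0$ or $r=\infty$. Theorem 3 still shows that $\mathcal R_n=o(n^{-\gamma})$ for every $p$ when $r$ is large enough, including $r=\infty$. The estimators use the value of $\beta$, and no computational efficiency is claimed.

*Proof.* – The lower bounds are Theorem 4. The upper bound in (a) is Corollary 1. The upper bound in (b) is Theorem 3 with $\eta=\gamma$, because $p<p^*$ is equivalent to $\gamma<d/(p(\beta+d))$. ∎

## 4. Integrated deviation and stability of the diagram

**THEOREM 2.** – *If $1\le p<\infty$, $\beta>d/p$ and $f,f'\in B^\beta_{p,\infty}(\mathbb T^d)$, then*
$$W_p(f,f')\le C\,\|f-f'\|_p^{1-d/(p\beta)}\big(\|f\|_{\beta,p}+\|f'\|_{\beta,p}\big)^{d/(p\beta)} .$$

*Remark 4.* – Thus integrated deviations control crossings, which links the two subjects of [3]. Inequality (3) below extends to splines the cellular stability theorem of Skraba and Turner [20], and uses their linear interpolation.

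*Proof.* – We first show that
$$W_p(f_0,f_1)\le C2^{jd/p}\|f_0-f_1\|_p\qquad(f_0,f_1\in V_j).\tag{3}$$
Let $f_\sigma=(1-\sigma)f_0+\sigma f_1$. Let $F$ run over the cells and their non-empty pairwise intersections, and put $\rho_F=\|f_1-f_0\|_{L^\infty(F)}$.

Fix $\sigma$ and $x$. The numbers of deaths and births at $x$ are the dimensions of the kernel and cokernel of $H_0(\{f_\sigma\ge x+\varepsilon\})\to H_0(\{f_\sigma\ge x\})$, for small $\varepsilon$. For a superlevel set $X$,
$$H_0(X)=\operatorname{coker}\Big(\bigoplus_{\{Q,Q'\}}H_0(X\cap Q\cap Q')\to\bigoplus_QH_0(X\cap Q)\Big).$$
Let $\iota_1,\iota_0$ be the maps that the inclusion induces on these two sums. The map induced on $H_0$ has cokernel of dimension at most $\dim\operatorname{coker}\iota_0$, and kernel of dimension at most $\dim\ker\iota_0+\dim\operatorname{coker}\iota_1$. Hence $x$ occurs as a coordinate in $D(f_\sigma)$ at most as often as in all the $D(f_\sigma|_F)$ together.

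By Hardt's triviality theorem [5], the ranks of the maps between superlevel sets are semialgebraic functions of $\sigma$ and the two levels. So $[0,1]$ splits into finitely many intervals, inside each of which:

- the points of all these diagrams are $C^1$ functions of $\sigma$, with constant multiplicities;
- any two coordinate functions are either identical or never equal.

By (F1), the coordinates of $D(f_\sigma|_F)$ have speed at most $\rho_F$. By (F2), there are at most $C$ of them. So the speeds of the points of $D(f_\sigma)$ have $\ell^p$ norm at most $C(\sum\rho_F^p)^{1/p}$. The path $\sigma\mapsto D(f_\sigma)$ is $W_p$-continuous, again by (F1) and (F2). Integrating and using (2) proves (3).

Apply (3) to $P_if$ and $P_{i+1}f$, and sum over $i\ge j$. Since $P_if\to f$ uniformly, we get
$$W_p(f,P_jf)\le C2^{-j(\beta-d/p)}\|f\|_{\beta,p}.\tag{4}$$
With $B=\|f\|_{\beta,p}+\|f'\|_{\beta,p}$, it follows that $W_p(f,f')\le C2^{jd/p}(\|f-f'\|_p+2^{-j\beta}B)$. Take $2^{-j\beta}\asymp\|f-f'\|_p/B$. ∎

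### 4.1. Kernel estimator

**COROLLARY 1.** – *Under (H1) and (H2), let $\hat s_n$ be the periodized kernel estimator with window $h=n^{-1/\tau}$. Then $\sup_{s\in\mathcal S}\mathbb E\,W_p(\hat s_n^{(q)},g)\le Cn^{-\gamma}$.*

*Remark 5.* – A $C^1$ function $f$ on the circle crosses almost every level $x>\min f$ exactly $2N_f(x)$ times. The smoothness $s\in C^3$ of [3] corresponds to $d=q=1$ and $\beta=2$. The optimal $W_1$ rate is then $n^{-1/7}$, attained with the super-optimal window $h=n^{-1/7}$.

*Proof.* – Write $\hat s_n^{(q)}=g*\varphi_h+\xi$. We have $\|g*\varphi_h-g\|_p\le Ch^\beta$ and $\|g*\varphi_h\|_{\beta,p}\le C$. Rosenthal's inequality gives
$$\mathbb E\,h^i\|\nabla^i\xi\|_p\le Ch^{-q}(nh^d)^{-1/2}=Ch^\beta\qquad(0\le i\le m).$$
Since $\|\delta_z^m\xi\|_p\le C\min(\|\xi\|_p,|z|^m\|\nabla^m\xi\|_p)$, we obtain $\mathbb E\|\xi\|_{\beta,p}\le C$. Theorem 2 and Hölder's inequality bound the risk by $Ch^{\beta-d/p}$. ∎

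## 5. Estimation at and below Sard's threshold

**THEOREM 3.** – *Assume (H1), with $\beta<d$ or $\beta=d\ge2$. Let $0<\eta\le\gamma$ and $\eta<d/(p(\beta+d))$. There is a finite $r_0$ such that, for $r_0\le r\le\infty$,*
$$\mathcal R_n\le Cn^{-\gamma}K_n^{-\eta}.$$

### 5.1. Two lemmas

The first lemma turns estimates of multiplicities into an estimate of $W_p$. We write $\|D-D'\|_1$ for the sum of the absolute differences of the multiplicities. Comparing two discretized functions through a single filtration is an idea from [9].

**LEMMA 1.** – *Let $F_0,\dots,F_M$ and $F'_0,\dots,F'_M$ be functions with $F_0=F_0'$. For each $k$, let $S_k,S_k'$ be integer-valued functions as in (F1), and let $\phi_k^\pm:\mathbb Z\to\mathbb R$ be non-decreasing with $|\phi_k^+-\phi_k^-|\le\rho_k$. Suppose that*
$$F_{k-1}=\phi_k^-\circ S_k,\quad F_k=\phi_k^+\circ S_k,\quad F'_{k-1}=\phi_k^-\circ S'_k,\quad F'_k=\phi_k^+\circ S'_k .$$
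*Then*
$$W_p(F_M,F_M')^p\le2^p\sum_{k=1}^M\|D(S_k)-D(S_k')\|_1\,(\rho_k+\dots+\rho_M)^p .$$

*Proof.* – For non-decreasing $\phi$, the diagram $D(\phi\circ S)$ is obtained by applying $\phi$ to the finite coordinates of $D(S)$ and deleting diagonal points.

Regard the points of $D(F_{k-1})$ as particles, and each $z\in D(S_k)$ as a move from $\phi_k^-(z)$ to $\phi_k^+(z)$. At an off-diagonal site there are as many moves as particles, and we may assign them freely. A move from the diagonal creates a particle. A particle that reaches the diagonal stays there. Do the same for the primed sequence, and call the moves in $D(S_k)\cap D(S_k')$ *common*.

Initially each particle is the partner of its primed copy, and the pair is *tied*. At time $k$, at each off-diagonal site, give common moves to tied pairs as long as possible. The tied pairs left over are no more numerous than the non-common moves from that site. They become untied, but remain partners.

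A common move from the diagonal creates a tied pair. A non-common move from the diagonal creates a particle whose partner is its starting point, and we count this pair as untied at time $k$.

At most $\|D(S_k)-D(S_k')\|_1$ pairs become untied at time $k$. Each ends at distance at most $2(\rho_k+\dots+\rho_M)$. Matching partners proves the lemma. ∎

The second lemma is a weak quantitative form of Sard's theorem at the critical smoothness (compare [2, 23]).

**LEMMA 2.** – *Let $d\ge2$, $r\ge8d$ and $\|g\|_{d,r}\le L$. For every large integer $\nu$ there are $j\le\nu/(2d)$ and a union $G$ of cells $Q$ of generation $j$ such that*
$$\sum_{Q\subset G}\operatorname{osc}_Qg\le C\nu^{-c},\qquad\big|\{|\nabla g|\le2^{-\nu/2}\}\setminus G\big|\le C\nu^{-c}.$$

*Proof.* – We may take $r=8d$. Put $\Lambda=\nu^{1/(4d)}$ and $x_j=2^{-j(d-1)}$. A point belongs to at most $C\log\nu$ of the sets $\{x_j/\Lambda<|\nabla g|\le\Lambda x_j\}$, $2\le j\le\nu/(2d)$. Fix $j$ such that this set has measure at most $C\nu^{-1}\log\nu$.

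Let $G$ be the union of the cells of generation $j$ on which $|\nabla g|\le\Lambda x_j$. The inequalities of Morrey and Hölder give
$$\sum_{Q\subset G}\operatorname{osc}_Qg\le Cx_j^{-1}\|\nabla g\|_{L^{d+1}(G)}\le C\Lambda^{-1}+C\Lambda(\nu^{-1}\log\nu)^{1/(d+1)}\le C\nu^{-c}.$$

Put $\xi_Q=1+x_j^{-1}\|\nabla(g-P_jg)\|_{L^\infty(Q)}$. Applying (2) to $P_{i+1}g-P_ig$ and summing over $i\ge j$ gives $2^{-jd}\sum\xi_Q^r\le C$. So the cells with $\xi_Q>\Lambda^{1/2}$ have total measure at most $C\Lambda^{-1/2}$.

Consider any other cell $Q\not\subset G$. Some partial derivative of the polynomial $P_jg|_Q$ has supremum norm at least $c\Lambda x_j$. Its modulus is at most $\Lambda^{1/2}x_j$ wherever $|\nabla g|\le2^{-\nu/2}$, because $2^{-\nu/2}\le x_j$. The Remez inequality [6] states that $|\{|P|\le\varepsilon\|P\|_{L^\infty(Q)}\}\cap Q|\le C\varepsilon^{c}|Q|$ for non-zero polynomials $P$ of bounded degree. The second estimate follows. ∎

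### 5.2. Proof of Theorem 3

Put $\kappa=\tau/(\beta+d)$. Since $p\tau\eta<\kappa d$, we can fix $\alpha\in(0,\tau)$ with
$$(p+3+\kappa)\alpha<\kappa d-p\tau\eta .\tag{5}$$
Let $u=\max(p,8d)$ and $r_0=u(2+\beta/\alpha)$. The classes decrease with $r$, so we take $r=r_0$.

Let $J_0$ and $J$ be the largest integers with $2^{J_0\tau}\le n$ and $2^{J\tau}\le\varepsilon nK$. The constant $\varepsilon\in(0,1)$ is chosen in Step 4, and constants in exponents do not depend on it. For $2\le j\le J$ write
$$l=J-j,\qquad\Delta_j=2^{-\lfloor j\beta\rfloor},\qquad a_j=2\lceil2^{l\alpha}\rceil .$$
Note that $2^{l\tau}\le CK$ for $j\ge J_0$.

**Step 1: a chain of splines.** Write $P_jg=\Delta_j\sum_i\theta_{j,i}B_{j,i}$. Integration by parts gives $\theta_{j,i}=\int\psi_{j,i}s$. Here $|\psi_{j,i}|\le C2^{j(\beta+q+d)}$, and $\psi_{j,i}$ is supported within $C2^{-j}$ of $2^{-j}i$. In particular $\int\psi_{j,i}^2s\le C2^{j\tau}$.

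Let $\hat\theta_{j,i}$ be the mean of $\psi_{j,i}$ over the first half of the sample. Rosenthal's inequality gives
$$\mathbb E|\hat\theta_{j,i}-\theta_{j,i}|^r\le C(2^{j\tau}/n)^{r/2}.\tag{6}$$

Given a real array $y=(y_{j,i})_{J_0<j\le J}$, complete it by $y_{j,i}=\hat\theta_{j,i}$ for $j\le J_0$. Define
$$v_j=\Delta_j\sum_iy_{j,i}B_{j,i},\qquad g_2=v_2,\qquad g_j=g_{j-1}+[v_j-v_{j-1}]_j,$$
where $[\cdot]_j$ truncates the coefficients in the basis $(B_{j,i})_i$ at $\pm a_j\Delta_j/2$. We write $g_j^y$ when needed. The spline $g_{J_0}$ does not depend on $y$, and
$$\|g_j-g_{j-1}\|_\infty\le a_j\Delta_j/2 .\tag{7}$$

Fix a probability density with all moments finite whose characteristic function $\chi$ is supported in $[-1,1]$. Let $Z_{j,i}$ be i.i.d. with this density, independent of the data, and put $Y_{j,i}=\theta_{j,i}+Z_{j,i}$. The array $Y$ is used only in the analysis.

For $y=Y$, (F3) and (6) give $\mathbb E\|v_j-g\|_r^r\le C\Delta_j^r$. So the part $e_j$ removed by the $j$-th truncation satisfies
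$$(\mathbb E\|e_j\|_u^u)^{1/u}\le C\Delta_ja_j^{1-r/u}\le C\Delta_J2^{-l\alpha}.$$
Summing, and then using (3) and (4), we get
$$\mathbb E\|g_j^Y-g\|_u\le C\Delta_j\quad(j\le J),\qquad\mathbb E\,W_p(g_J^Y,g)\le C2^{-J(\beta-d/p)}.\tag{8}$$

**Step 2: reduction to local counts.** For $J_0<j\le J$ and $0\le k\le a_j$, put
$$w_k=g_{j-1}+\frac k{a_j}(g_j-g_{j-1})+\frac{k\Delta_j}2,\qquad U_k=\lfloor w_k/\Delta_j\rfloor .$$
By (7), $0\le w_k-w_{k-1}\le\Delta_j$. For $k\ge1$, the function $S=S_{j,k}=U_{k-1}+U_k$ therefore satisfies $U_{k-1}=\lfloor S/2\rfloor$ and $U_k=\lceil S/2\rceil$.

List the functions $F_{j,k}=\Delta_j(U_k-k/2)$, $k\ge1$, in lexicographic order, after the initial term $\Delta_{J_0}\lfloor g_{J_0}/\Delta_{J_0}\rfloor$. We have $F_{j,a_j}=\Delta_j\lfloor g_j/\Delta_j\rfloor$, and $\Delta_{j-1}/\Delta_j$ is an integer. Hence $F_{j,k}$ and its predecessor are both obtained from $S_{j,k}$ by non-decreasing maps. These maps do not depend on $y$, and they differ by at most $C\Delta_j$.

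Apply Lemma 1, and use (F2) to undo the last rounding. For any two arrays $y,y'$,
$$W_p(g_J^y,g_J^{y'})^p\le C2^{Jd}\Delta_J^p+C\sum_{j,k}(a_j\Delta_j)^p\,\|D(S^y_{j,k})-D(S_{j,k}^{y'})\|_1 .\tag{9}$$

Fix $(j,k)$ and let $j'=j-\lceil\kappa l\rceil$. By (7), $\|\Delta_jS/2-g_{j'}\|_\infty\le Ca_{j'}\Delta_{j'}$. By (F1) and (F2), there is a deterministic integer
$$\lambda_j\asymp a_{j'}\Delta_{j'}/\Delta_j\asymp2^{l(\alpha+\kappa\alpha+\kappa\beta)}$$
such that $D(S)$ has at most $C2^{j'd}$ points with $b-t>\lambda_j$.

Call $(t,\Gamma)$ a *low pair of type $(b,t)$* if $t\in\mathbb Z$, $\Gamma$ is a component of $\{S\ge t\}$, and $b=\max_\Gamma S\le t+\lambda_j$. For $0<b-t\le\lambda_j$, the multiplicity of $(b,t)$ in $D(S)$ is the number of low pairs of type $(b,t+1)$ minus the number of type $(b,t)$.

*A cell $Q$ of generation $j$ meets $\Gamma$ for at most $C\lambda_j$ low pairs.* Indeed, $\{S\ge t\}=\{w\ge\lceil t/2\rceil\Delta_j\}$, where $w=w_{k-1}$ for even $t$ and $w=w_k$ for odd $t$. If $\Gamma$ meets $Q$, then $\max_{\Gamma\cap Q}w$ is a birth level of $D(w|_Q)$ lying within $C\lambda_j\Delta_j$ of $t\Delta_j/2$. By (F2), this leaves $C\lambda_j$ values of $t$, with at most $C$ components for each.

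Put $M_j=\lceil2^{l(\tau-\alpha)}\rceil$. Let $T_{j,k}(y)$ be the vector that counts, type by type, the low pairs whose component meets at most $M_j$ cells. The other low pairs number at most $C\lambda_j2^{jd}/M_j$. Since $\tau=\kappa(\beta+d)$,
$$\|D(S_{j,k}^y)-D(S_{j,k}^{y'})\|_1\le2\|T_{j,k}(y)-T_{j,k}(y')\|_1+C2^{jd}\,2^{l((2+\kappa)\alpha-\kappa d)} .$$

Insert this in (9). The last terms contribute at most $C2^{Jd}\Delta_J^p\sum_{0\le l<J-J_0}2^{l\zeta}$, where
$$\zeta=p\beta-d-\kappa d+(p+3+\kappa)\alpha<p\tau(\gamma-\eta)$$
by (5). Writing $T=(T_{j,k})_{j,k}$, we obtain, for some constant $C_1$,
$$W_p(g_J^y,g_J^{y'})^p\le C2^{Jd}\Delta_J^p\Big(K^{p(\gamma-\eta)}+K^{C_1}2^{-Jd}\|T(y)-T(y')\|_1\Big).$$
Now $2^{Jd/p}\Delta_J\asymp(nK)^{-\gamma}$. In view of (8), the estimator $D(g_J^{\hat y})$ will have the required risk once we find an array $\hat y$, computed from the data, with
$$\mathbb E\|T(\hat y)-T(Y)\|_1\le C2^{Jd}K^{-C_1}.\tag{10}$$

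**Step 3: few types occur.** We construct:

- an event $\mathcal G$, determined by the first half of the sample, of probability $1-O(n^{-c})$;
- a union $\mathcal E$ of cells of generation $J_0$ with $|\mathcal E|\le e^{-cK}$;
- for each $j$, a set $\mathcal B_j$ of at most $2^{Jd}e^{-cK}$ types.

They will have the following property: *on $\mathcal G$, for every $y$, every low pair either has its type in $\mathcal B_j$ or has a component meeting $\mathcal E$.* They are used only in the analysis.

If $\beta<d$, take $\mathcal G=\{\|g_{J_0}-g\|_\infty\le1\}$. Its probability is as stated, by (8), (F3) and (2). On $\mathcal G$ all the $w_k$ are bounded by a constant. So at most $K^C2^{J\beta}\le2^{Jd}e^{-cK}$ types are possible, and we take $\mathcal E=\emptyset$.

If $\beta=d\ge2$, the same estimates give $\mathbb E\|g_{J_0}-g\|_{C^1}\le C2^{-7J_0/8}$. By (7) and (2), $\|w_k-g_{J_0}\|_{C^1}\le K^C2^{-J_0}$. So there is an event $\mathcal G$ of the stated probability on which $\|w_k-g\|_{C^1}\le2^{-3J_0/4}$ for all $y,j,k$.

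Apply Lemma 2 with $\nu=J_0$. Let $\mathcal E$ be the union of the cells of generation $J_0$ that are not contained in $G$ and on which $|\nabla g|\le2^{-J_0/2}$. Then $|\mathcal E|\le CJ_0^{-c}$, as required since $e^K\asymp J_0$.

The component of a low pair contains a local maximum $x$ of the corresponding $w$, so $|\nabla g(x)|\le2^{-3J_0/4}$. By the Besov embedding, $\nabla g$ is $3/4$-Hölder. Hence $|\nabla g|\le2^{-J_0/2}$ on a cell of generation $J_0$ containing $x$, and $x\in\mathcal E\cup G$.

If $x\in G$, then $t\Delta_j/2$ lies within $C2^{-3J_0/4}$ of $g(G)$. This neighbourhood is a union of at most $2^{J_0/2}$ intervals, of total length at most $CJ_0^{-c}$. It accounts for at most $K^C2^{Jd}J_0^{-c}$ types, which form $\mathcal B_j$.

**Step 4: deconvolution.** Put $n'=n/4$. Take a Poisson$(n')$ number of observations from the second half of the sample, to obtain a Poisson process $\Pi$ of intensity $n's$. If there are too few observations, output $D(0)$. By Theorem 2 this adds $O(e^{-cn})$ to the risk, so we argue as if the supply were unlimited.

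Fix $(j,k)$. An *animal* $\mathcal A$ is a set of at most $M_j$ cells of generation $j$ with connected union. Since $M_j\le CK^{1-\alpha/\tau}$, a given cell belongs to at most $C^{M_j}=e^{o(K)}$ animals.

Write $T_{j,k}=\sum_{\mathcal A}T_{\mathcal A}$, where $T_{\mathcal A}$ counts the low pairs whose component meets exactly the cells of $\mathcal A$. Then $\|T_{\mathcal A}\|_1\le C\lambda_j$. The components counted lie in the interior of the union of $\mathcal A$, so $T_{\mathcal A}$ is determined by the restriction of $S$ to that union.

Consequently $T_{\mathcal A}$ depends only on $y_I$, where $I=I(\mathcal A)$ is the set of indices $(j_1,i)$ with $J_0<j_1\le j$ and $2^{-j_1}i$ within $C2^{-j_1}$ of $\mathcal A$. There are at most $CM_j$ such indices for each $j_1$. For any fixed $A$, the box
$$\Omega=\{y_I:\ \|y_I-\hat\theta_I\|_\infty\le K^A\}$$
therefore has volume $e^{o(K)}$.

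For $\omega\in[-1,1]^I$, let $\psi_\omega=\sum_{\iota\in I}\omega_\iota\psi_\iota$. Define
$$H(\omega)=\prod_{X\in\Pi}\Big(1+\frac{\mathrm i\,\psi_\omega(X)}{n'}\Big),\qquad \hat\pi(y_I)=\operatorname{Re}\int_{[-1,1]^I}e^{-\mathrm i\omega\cdot y_I}H(\omega)\prod_{\iota\in I}\chi(\omega_\iota)\,\frac{d\omega}{(2\pi)^{|I|}} .$$
At each scale the supports of the $\psi_\iota$ have bounded overlap. Summing over scales gives $\int\psi_\omega^2s\le CM_j2^{j\tau}\le C\varepsilon nK$. The exponential formula for Poisson processes yields
$$\mathbb EH(\omega)=e^{\mathrm i\omega\cdot\theta_I},\qquad\mathbb E|H(\omega)|^2=\exp\Big(\frac1{n'}\int\psi_\omega^2s\Big)\le e^{C\varepsilon K}.$$
By Fourier inversion, $\hat\pi$ is an unbiased estimator of the density of $Y_I$, and $\mathbb E\hat\pi(y_I)^2\le e^{C\varepsilon K}$. Set
$$\hat T_{\mathcal A}=\int_\Omega T_{\mathcal A}(y_I)\hat\pi(y_I)\,dy_I,\qquad\hat T_{j,k}=\sum_{\mathcal A}\hat T_{\mathcal A},\qquad\xi_{\mathcal A}=\hat T_{\mathcal A}-T_{\mathcal A}(Y)\mathbf 1_{\{Y_I\in\Omega\}} .$$

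Condition on the first half of the sample, and suppose that $\mathcal G$ holds. The vectors $\xi_{\mathcal A}$ are centred, and $\mathbb E\|\xi_{\mathcal A}\|_1^2\le e^{C\varepsilon K+o(K)}$. Two of them are independent when their animals are more than $C2^{-J_0}$ apart. So each is correlated with at most $e^{o(K)}$ others.

On the coordinates in $\mathcal B_j$, use the Cauchy–Schwarz inequality and this covariance bound. On the other coordinates, only the animals meeting $\mathcal E$ contribute. We get
$$\mathbb E\Big\|\sum_{\mathcal A}\xi_{\mathcal A}\Big\|_1\le\Big((\#\mathcal B_j\,2^{Jd})^{1/2}+2^{Jd}|\mathcal E|\Big)e^{C\varepsilon K+o(K)}\le2^{Jd}e^{-c'K},\tag{11}$$
once $\varepsilon$ is small enough.

It remains to account for the boxes. By (6), each of the $O(2^{Jd})$ indices $\iota$ satisfies $\mathbb P(|Y_\iota-\hat\theta_\iota|>K^A)\le CK^{1-2A}$. An index belongs to $I(\mathcal A)$ only if $\mathcal A$ contains one of $K^C$ given cells. By Step 2, these cells meet at most $K^C$ low pairs in all. Hence
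$$\mathbb E\sum_{\mathcal A}\|T_{\mathcal A}(Y)\|_1\mathbf 1_{\{Y_I\notin\Omega\}}\le2^{Jd}K^{C-2A},\tag{12}$$
with $C$ independent of $A$.

Finally, let $\hat y$ minimize $\|T(y)-\hat T\|_1$. A measurable minimizer exists because $T$ is locally semialgebraic in $\hat\theta$, semialgebraic in $y$, and takes finitely many values for given $\hat\theta$. Then
$$\|T(\hat y)-T(Y)\|_1\le2\|\hat T-T(Y)\|_1 .$$
There are at most $K^C$ pairs $(j,k)$. Off $\mathcal G$ we use the bound $\|T(y)\|_1\le K^C2^{Jd}$, valid for every $y$. For $A$ large, (11) and (12) give (10). ∎

## 6. Lower bound

**THEOREM 4.** – *Assume (H1), and either $r<\infty$ or $K_n\equiv1$. Then $\mathcal R_n\ge c\,(nK_n)^{-\gamma}$.*

*Remark 6.* – We place moment-matching perturbations, as in [19, 16], on the plateaus of a finite version of Whitney's example [22]. Building that example as a sum of functions of one variable is an idea of Grinberg [15].

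**LEMMA 3.** – *Let $1\le u<\infty$. For each integer $k\ge2$ there are symmetric laws $\mu_\pm$ on $[-k,k]$, with the same moments up to order $k$, such that*
$$\int|x|^ud\mu_\pm\le C,\qquad\Big|\int|x|\,d(\mu_+-\mu_-)\Big|\ge c,$$
*where $c,C$ depend only on $u$.*

*Proof.* – Fix an integer $a$ with $2a>u+1$. Let $\mathcal J$ be the probability density on $[-\pi,\pi]$ proportional to $(\sin kx/\sin x)^{2a}$. It is a cosine polynomial of degree less than $2ak$, with even frequencies and non-negative coefficients. Moreover $\mathcal J(0)\asymp k$ and $\mathcal J(x)\le Ck\min(1,|k\sin x|^{-2a})$.

Let $\mu_\pm$ be the image of $\mathcal J(x)(1\pm\cos4akx)\,dx$ under $x\mapsto k\sin x$. Orthogonality shows that these are probability laws with equal moments up to order $k$. The bound on $\mathcal J$ gives the moment bound.

Write $\mathcal J(x)\cos4akx=\sum_{1\le i\le3ak}c_i\cos2ix$, where $c_i\ge0$ and $\sum c_i=\mathcal J(0)$. Since $\int_{-\pi}^\pi|\sin x|\cos2ix\,dx=-4/(4i^2-1)$, the first absolute moments differ by at least $c\,k\,\mathcal J(0)/k^2\ge c'$. ∎

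*Proof of Theorem 4.* – We choose an integer $k\asymp K_n$ and put $h=(nk)^{-1/\tau}$ and $\delta=kh^\beta$. Let
$$\ell=\lfloor1/(2h)\rfloor\ \text{ if }\beta<d,\qquad\ell=\lceil\log^2n\rceil\ \text{ if }\beta=d\ge2,$$
and let $\ell$ be a large constant otherwise. In each case $k$ can be chosen so that $\ell^d\le e^k$.

**Plateaus.** We construct a function $\Sigma$ with $\|\Sigma\|_{\beta,\infty}\le C$. It will be constant on each of $H^d$ disjoint cubes of side $\ell h$, where $H\asymp1/(\ell h)$. Its values on these *plateaus* will be distinct multiples of $\delta$. If $\beta<d$, take $H=1$ and $\Sigma=0$.

If $\beta\ge d$, let $H\le1/h$ be a power of two. For $0\le i<H$ with binary expansion $\sum\epsilon_v2^v$, put $\sigma(i)=\sum\epsilon_v2^{dv}$. Let $w=\delta\sigma(i)$ on the $i$-th of $H$ successive intervals of length $\ell h$.

Join consecutive values by rescaled copies of a fixed polynomial step whose first $m$ derivatives vanish at both ends. A step of height $x$ is given length $x^{1/\beta}$. If $2^v$ is the largest power of two dividing $i$, then $0<\sigma(i)-\sigma(i-1)\le2^{dv}$. So the steps have total length at most
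$$Hhk^{1/\beta}\sum_{0\le v<\log_2H}2^{v(d/\beta-1)} .$$
This is at most $CH\ell h$ when $\beta>d$ or $\beta=d\ge2$. When $d=1$ all steps have height $\delta$, and the bound $CH\ell h$ is immediate.

We can therefore take $H\asymp1/(\ell h)$ with everything fitting in half of the circle. On the rest, $w$ returns to $0$ by one step, of height at most $\delta H^d\le C$.

The derivative $w'$ is a sum of disjoint bumps, each with $(m-1)$-th differences bounded by $C|z|^{\beta-1}$. Any such difference involves at most $m$ bumps. Hence $\|w\|_{\beta,\infty}\le C$. The function
$$\Sigma(x)=\sum_{a=1}^d2^{a-1}w(x_a)$$
has the required properties, by uniqueness of binary expansions.

**Prior.** Divide each plateau into $\ell^d$ cubes of side $h$. This gives $N\asymp h^{-d}$ cubes, with corners $x_i$.

Fix a non-zero $\Psi\in C^{m+q}$, compactly supported in $(0,1)^d$ and piecewise polynomial on boxes. We require $\int\Psi=0$ and $\|\psi\|_\infty<1/2$, where $\psi=\Psi^{(q)}$. Let $\Sigma_q$ be the periodic function of mean zero whose $q$-th derivative is $\Sigma-\int\Sigma$. For $\vartheta\in[-k,k]^N$ and a small constant $\varepsilon$, put
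$$s_\vartheta=1+\varepsilon\Sigma_q+\varepsilon h^{\beta+q}\sum_i\vartheta_i\Psi\Big(\frac{\cdot-x_i}h\Big),\qquad g_\vartheta=s_\vartheta^{(q)} .$$
The $s_\vartheta$ are densities with values in $[1/2,L]$. By (F2), $\#D(g_\vartheta)\le CN$.

Take $\mu_\pm$ from Lemma 3, with $u=\max(r,2)$ if $r<\infty$ and $u=2$ otherwise. Give each plateau $R$ an independent uniform sign. Then draw the $\vartheta_i$ of $R$ independently from the corresponding law. Since the supports are disjoint,
$$\|g_\vartheta\|_{\beta,r}\le1+C\varepsilon\big(1+N^{-1/r}\|\vartheta\|_{\ell^r}\big).$$
For small $\varepsilon$, we thus have $s_\vartheta\in\mathcal S$ with probability at least $11/12$. When $r=\infty$, this uses the boundedness of $k$.

**Each sign affects the diagram.** Let $t_R$ be the value of $g_0$ on $R$, and put
$$\Phi_R(\vartheta)=\int_{t_R}^{t_R+\varepsilon\delta/2}N_{g_\vartheta}(x)\,dx .$$
These intervals of integration are disjoint. At the levels in the interval of $R$, the perturbations on other plateaus do not change the superlevel set, and those on $R$ only add separate components. Therefore
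$$\Phi_R(\vartheta)=\Phi_R(0)+\varepsilon h^\beta\sum_{i\in R}(A_+\vartheta_i^++A_-\vartheta_i^-),\qquad A_\pm=\int_0^\infty N_{\pm\psi}(x)\,dx\in(0,\infty).$$
By Lemma 3, the means of $\Phi_R$ under the two signs differ by at least $c\varepsilon h^\beta\ell^d$. Its standard deviations are at most $C\varepsilon h^\beta\ell^{d/2}$.

**The signs cannot be recovered.** Suppose we observe a Poisson process of intensity $2ns_\vartheta$. It supplies $n$ observations with probability tending to one.

In one cube, let $L_x$ be the likelihood ratio of $\vartheta_i=x$ against $\vartheta_i=0$. Then $\mathbb E_0L_xL_{x'}=e^{\varsigma xx'}$, with $0\le\varsigma\le C\varepsilon^2nh^\tau=C\varepsilon^2/k$. Expand the exponential and use the equality of moments. For small $\varepsilon$,
$$\mathbb E_0\Big(\int L_x\,d(\mu_+-\mu_-)(x)\Big)^2\le4\sum_{v>k}\frac{(\varsigma k^2)^v}{v!}\le e^{-4k}.$$
So the laws of the data under the two signs of $R$ are at total variation distance at most $\ell^de^{-2k}\le\ell^{-d}$.

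Since $\ell$ is large, Chebyshev's inequality shows that every estimator of $\Phi_R$ errs by at least $ch^\beta\ell^d$ with probability at least $1/3$. With probability at least $1/4$, it does so while $s_\vartheta\in\mathcal S$.

**Conclusion.** Given an estimator $\hat D$, choose $\hat\vartheta\in[-k,k]^N$ minimizing $W_p(\hat D,D(g_{\hat\vartheta}))$. By (1) and the triangle inequality,
$$\sum_R|\Phi_R(\hat\vartheta)-\Phi_R(\vartheta)|\le CN^{1-1/p}\,W_p(\hat D,D(g_\vartheta)).$$
On the event $\{s_\vartheta\in\mathcal S\}$, the left side has expectation at least $cNh^\beta$. Hence
$$\mathcal R_n\ge cN^{1/p}h^\beta\asymp(nK_n)^{-\gamma}.\qquad∎$$
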